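# An Elementary Proof of Local Breit–Wigner Scaling for Gaussian Band Matrices with Preferential Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian band matrix of finite range $b$ plus a random diagonal of strength $W_b$, where $\mathrm{const}\le W_b\le b^a$ and $a<1/2$. We work at bulk energies, away from the ends of the sample. Without supersymmetry, we prove that the slightly smoothed local density of states has the Breit–Wigner form. We also prove the rescaling, found by Frahm and Müller-Groeling, of the generalized inverse participation ratios and, for sizes polynomial in $b$, of the distribution of eigenvector components. In these two results the errors are summed over a block of sites. This is only the local part of their result. We do not prove their localization length, and we determine the envelope of the eigenvectors only on rings slightly longer than $b$.

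---

A random band matrix (RBM) acquires a preferential basis (PB) when its diagonal fluctuates much more strongly than its other entries. Shepelyansky met this ensemble in the problem of two interacting particles in a disordered chain [1]. Frahm and Müller-Groeling [2], and independently Fyodorov and Mirlin [3], mapped it onto the supersymmetric $\sigma$ model of ordinary RBM [4]. Their result has two parts. The *local* part says that the intensity of an eigenvector at a site is a Breit–Wigner factor times a variable whose law is the same at all nearby sites. The *global* part identifies this law with that of an ordinary RBM with an explicit localization length $\xi$. Both derivations use a saddle-point approximation without rigorous error bounds.

Proofs exist for two neighbouring ensembles. For classes of ordinary RBM, delocalization and localization are known on the two sides of $N\sim b^2$ [5], and Ghosal and Remy treat the crossover in a complex block model [6]. For full matrices with PB, Benigni proved Gaussian components with a Lorentzian variance [7]. Fyodorov, Shcherbina and Shcherbina obtained the participation ratios in the unitary class from a Kac–Rice formula, Grassmann integration and a saddle-point analysis [8]. We know of no proof for RBM with PB.

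In this letter we prove the local part for both symmetry classes, in the form (7)–(9) and under the assumptions (3), (4). **This falls short of the full result of [2].** We do not obtain $\xi$, and we identify the common law only on short rings. The proof needs no anticommuting variables, contour deformations or Dyson Brownian motion.

Several ingredients are borrowed. The reduction to one block, the resolvent with absorption on that block, and the patching of blocks come from Bourgade, Erdős, Yang, Yau and Yin [9]. The density (21) and its linearization appear, for $\beta=2$, in [8], which is the closest work to ours. A Gaussian approximation for eigenvectors of Gaussian-divisible matrices is also given in [10]. The function $d$ in Lemma 1 is taken from work on trees [11], and the counting argument (15) from [12]. Our contribution is a short local law valid at every system size, together with the observation that the determinant in (21) need not be computed.

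On a chain or ring of $N$ sites, let
$$H_{ij}=\eta_i\delta_{ij}+\zeta_{ij}.\tag{1}$$
The $\eta_i$ are independent with density $\rho_0$. The matrix $\zeta$ is independent of them and is real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$). Up to symmetry its entries are independent centred Gaussians, circular off the diagonal if $\beta=2$, with $\langle|\zeta_{ij}|^2\rangle=(1+(2-\beta)\delta_{ij})S_{ij}$. Here $S_{ij}=S(|i-j|)$ and $\sum_{r\in\mathbb Z}S(|r|)=1$, which corresponds to $B_0=2$ in [2].

Fix an energy $E$ at which Pastur's equation $\omega=F(\omega)$ has a solution with $\gamma=\operatorname{Im}\omega>0$, and put
$$F(w)=\int\frac{\rho_0(\eta)\,d\eta}{\eta-E-w},\qquad C(\eta)=\frac1{|\eta-E-\omega|^2},\qquad \rho=\frac\gamma\pi .\tag{2}$$
In the notation of [2], $\omega=z/2$ and $\gamma=\Gamma_1/2$. We let $b\to\infty$ and assume, for a fixed $\kappa\ge1$,
$$\frac1{\kappa b}\mathbf 1(|i-j|\le b/\kappa)\le S_{ij}\le\frac\kappa b\mathbf 1(|i-j|\le b),\tag{3}$$
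$$\rho_0\le\kappa\gamma,\qquad\langle(\eta-E)^2\rangle\le\kappa b,\qquad M:=b\gamma^2\ge b^{1/\kappa}.\tag{4}$$
The first condition in (4) places $E$ in the bulk and excludes $W_b\to0$. The last says that many resonant sites are coupled to each other. It is the condition $W_b\ll\sqrt b$ of [2], with a power of $b$ to spare.

The imaginary part of Pastur's equation gives $\langle C\rangle=1$, so $\gamma\le|\omega|\le1$. Splitting the integral at distance $1/\gamma$ from resonance also gives $|\omega|\lesssim\gamma\log b$.

Let $I$ be a *block*, meaning $m=\lfloor b/\kappa\rfloor$ consecutive sites at distance at least $b\log^3b$ from the ends. On a ring we require $N\ge b\log^3b$ instead. The *envelope* of a normalized eigenvector $\psi$ is $u=m^{-1}\sum_{n\in I}|\psi(n)|^2$. For fixed $\eta$, define
$$\mathcal N(\Phi)=\frac1\rho\Big\langle\sum_k\delta(E-E_k)\,\Phi(\psi_k)\Big\rangle_\zeta .\tag{5}$$
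The Gaussian variable $N^{-1}\operatorname{tr}\zeta$ is independent of the traceless part of $\zeta$. Hence (5) is continuous in the energy for bounded $\Phi$, and $\mathcal N(1)\lesssim N^{3/2}b$.

Let $g$ be a real ($\beta=1$) or complex ($\beta=2$) standard Gaussian, with $\langle|g|^2\rangle=1$. We compare
$$P_q(E,n)=\mathcal N(|\psi(n)|^{2q})\quad\text{with}\quad P_q^{\rm env}=\langle|g|^{2q}\rangle\,\mathcal N(u^q).\tag{6}$$
Likewise, $\mathcal P(y,n)$ and $\mathcal P^{\rm env}(y)$ denote the distributions of $N|\psi(n)|^2$ and of $Nu|g|^2$ under $N^{-1}\mathcal N$, with $g$ independent. The distance between two distributions is the supremum of the difference of their integrals over 1-Lipschitz functions vanishing at $0$.

We write $C_n=C(\eta_n)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(b^{-D})$ for every $D$. Constants depend only on $\kappa$ and on fixed exponents, never on $N$.

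**Theorem.** *Assume (3), (4) and fix $q\ge1$. There is $c=c(\kappa,q)>0$ such that, for every $D$, the following hold w.o.p. With $\varepsilon=\gamma M^{-1/6}$, for all $n\in I$,*
$$\frac1\pi\operatorname{Im}(H-E-i\varepsilon)^{-1}_{nn}=\rho\,C_n\,(1+O(b^{-c})).\tag{7}$$
*At the sharp energy $E$,*
$$\sum_{n\in I}\big|P_q(E,n)-C_n^qP_q^{\rm env}\big|\le b^{-c}\sum_{n\in I}C_n^qP_q^{\rm env}+b^{-D}.\tag{8}$$
*If $N\le b^\kappa$, then*
$$\sum_{n\in I}\operatorname{dist}\Big(\mathcal P(y,n),\ \frac1{C_n}\mathcal P^{\rm env}\Big(\frac y{C_n}\Big)\Big)\le b^{-c}\sum_{n\in I}C_nP_1^{\rm env}+b^{-D}.\tag{9}$$
*On a ring with $b\log^3b\le N\le b^{1+c}$,*
$$\mathcal N\big(\mathbf 1(|Nu-1|>b^{-c})\big)\le b^{-D}.\tag{10}$$

In [2], the functions $P_q^{FM}$ and $\mathcal P^{FM}$ of ordinary RBM stand in place of $P_q^{\rm env}$ and $\mathcal P^{\rm env}$. Since (8) and (9) are sums, they control most of the sites that carry the weight. They do not give relative accuracy at every site, nor in the far tails of the Lorentzian.

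We begin the proof with the stability of Pastur's equation. On the upper half plane let
$$d(w)=\frac{|w-\omega|^2}{\operatorname{Im}w}.$$
This function is convex, by the inequality
$$\frac{|a_1+a_2|^2}{y_1+y_2}\le\frac{|a_1|^2}{y_1}+\frac{|a_2|^2}{y_2}\qquad(y_1,y_2>0).\tag{11}$$

**Lemma 1.** *There is $\theta=\theta(\kappa)<1$ such that $d(F(w))\le\theta\,d(w)$ whenever $\operatorname{Im}w>0$.*

*Proof.* Put $x=\eta-E$ and $f(x)=(x-\bar\omega)/(x-w)$, and let $\mu$ be the probability measure $C\rho_0\,d\eta$. Then
$$F(w)-\omega=(w-\omega)\int f\,d\mu,\qquad\operatorname{Im}F(w)=\operatorname{Im}w\int|f|^2d\mu .$$
It therefore suffices to show $\operatorname{Var}_\mu f\gtrsim\int|f|^2d\mu$.

By (4), $\mu$ is at most $\pi\kappa$ times the Cauchy law with pole $\omega$. So $\chi(x)=(x-\omega)/(x-\bar\omega)$ has a bounded density on the unit circle. Both $|x'-\bar\omega|$ and $|w-\bar\omega|$ are at least $\gamma$, whence $|x'-w|\le2|x'-\bar\omega||w-\bar\omega|/\gamma$. Consequently
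$$|f(x)-f(x')|=|f(x)|\,\frac{|x-x'|\,|w-\bar\omega|}{|x-\bar\omega|\,|x'-w|}\ge\frac14|f(x)|\,|\chi(x)-\chi(x')|.$$
Square and integrate, first over $x'$ and then over $x$. ∎

We write $X\prec\Lambda$ if $\|X\|_p=\langle|X|^p\rangle^{1/p}\le b^{o(1)}\Lambda$ for every fixed $p$. Set
$$\tau=M^{-1/6},\qquad\varepsilon=\tau\gamma,\qquad t=\tau^{1/(q+2)}.$$
By (3), we can split $H=H^0+V$, where $V$ is an independent GOE or GUE matrix on $I$ with off-diagonal variance $t/m$. The profile $S^0$ of $H^0$ has row sums $1-t_j$ away from the ends, where $t_j=t\mathbf 1_I(j)$. Let $J_l$ be the set of sites within distance $lb$ of $I$, and put $L=\lceil\log^2b\rceil$ and $J=J_{L+1}$.

**Lemma 2.** *Let $G=(H^0-E-\operatorname{diag}z_j)^{-1}$ with deterministic $z_j$ and $\operatorname{Im}z_j\ge0$. Suppose that, for some $\alpha\in[\sqrt\tau,1]$,*
$$\varepsilon\le\operatorname{Im}z_j\le\gamma,\qquad|z_j-t_j\omega|^2\le\alpha^2\gamma\operatorname{Im}z_j\qquad(j\in J).\tag{12}$$
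*Write $G_{jj}=(\eta_j-E-\Sigma_j)^{-1}$. Then $\Sigma_n-\omega\prec\alpha\gamma$ for $n\in I$. The same holds for $H$ in place of $H^0$, with $t_j=0$.*

*Proof.* All inverses exist almost surely. A superscript $(j)$ means that site $j$ is removed, so that $G^{(j)}_{kk}=G_{kk}-G_{kj}G_{jk}/G_{jj}$. The Ward identities
$$\sum_k\operatorname{Im}z_k\,|G_{jk}|^2=\sum_k\operatorname{Im}z_k\,|G_{kj}|^2=\operatorname{Im}G_{jj}$$
give
$$\varepsilon\sum_{k\in J}|G_{kk}-G^{(j)}_{kk}|\le\vartheta_j:=\frac{\operatorname{Im}G_{jj}}{|G_{jj}|}\le1.\tag{13}$$
Let $h$ be the $j$th column of $H^0$ without its diagonal entry. Then $\Sigma_j=z_j-\zeta^0_{jj}+h^*G^{(j)}h$, which does not depend on $\eta_j$. Since $\vartheta_j^2=\operatorname{Im}G_{jj}\operatorname{Im}\Sigma_j$, we have for $j\in J$
$$\langle G_{jj}\rangle_{\eta_j}=F(\Sigma_j),\qquad\operatorname{Im}F\le\pi\kappa\gamma,\qquad\langle\vartheta_j^2\rangle_{\eta_j}\le\pi\kappa\gamma\operatorname{Im}\Sigma_j.\tag{14}$$

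For $Q\subset J$ let $U_Q=\varepsilon\sum_{j\in Q}\operatorname{Im}G_{jj}$. Expand one factor of $U_Q^p$ as a sum over $j$, bound the others by $U_Q^{(j)}+1$, and average over $\eta_j$. This gives
$$\langle U_Q^p\rangle\le\pi\kappa\gamma\varepsilon|Q|\,\langle(U_Q+2)^{p-1}\rangle,\qquad\text{so}\qquad U_Q\prec1+\gamma\varepsilon|Q|.\tag{15}$$
This step works for any set $Q$ and any $\varepsilon>0$, provided $\operatorname{Im}z_j\ge\varepsilon$ on $Q$. In particular $U_J\prec\tau M$. Hence, for $j\in J_L$, the average $w_j=\sum_kS^0_{jk}G_{kk}$ satisfies $\operatorname{Im}w_j\prec\gamma$.

Given $G^{(j)}$, the Gaussian quadratic form $h^*G^{(j)}h$ has mean $w_j^{(j)}$. Its variance is at most
$$2\sum_{k,l}S^0_{jk}S^0_{jl}|G^{(j)}_{kl}|^2\le\frac{2\kappa}{b\varepsilon}\operatorname{Im}w^{(j)}_j\prec\gamma^2\tau^5,$$
and its higher central moments are controlled by the variance. Here we used (13), which gives $|w_j-w_j^{(j)}|\le\kappa/(b\varepsilon)=\kappa\gamma\tau^5$. Also $\zeta^0_{jj}\prec\gamma\tau^3$. Thus $\Sigma_j-z_j-w_j\prec\tau\varepsilon$, and $\operatorname{Im}\Sigma_j\prec\gamma$.

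For $i\in J_L$, let $\bar w_i$ be the mean of $w_i$ given all entries with both indices outside $J_L$. Reveal the rows in $J_L$ one at a time. Since $w_i^{(j)}$ does not involve row $j$, (13) bounds each martingale difference by $2\kappa/(b\varepsilon)$. By (13) and (14), its conditional variance is $\prec\gamma^2/(b\varepsilon)^2$. Burkholder's inequality [13] gives $w_i-\bar w_i\prec\sqrt M/(b\varepsilon)=\tau\varepsilon$. Therefore
$$\Sigma_j=z_j+\bar w_j+e_j,\qquad e_j\prec\tau\varepsilon\qquad(j\in J_L).\tag{16}$$

Now let $j\in J_{l-1}$ with $1\le l\le L$. By (14), $\tilde w_j=\bar w_j/(1-t_j)$ is a convex combination of conditional means of $F(\Sigma_k)$ with $k\in J_l$. Jensen's inequality and Lemma 1 give
$$\|d(\tilde w_j)\|_p\le\theta x_l,\qquad x_l:=\max_{k\in J_l}\|d(\Sigma_k)\|_p .$$
On the event $|e_j|\le\varepsilon/2$, (11), (12) and (16) give
$$d(\Sigma_j)\le(1-t_j)\,d(\tilde w_j)+\frac{|z_j-t_j\omega+e_j|^2}{\operatorname{Im}(z_j+e_j)}\le d(\tilde w_j)+5\alpha^2\gamma .$$
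This event holds w.o.p., and in any case $d(\Sigma_j)\prec\varepsilon^{-3}\le b^{3/2}$ on $J_L$. Hence $x_{l-1}\le\theta x_l+6\alpha^2\gamma$. Since $\theta^L$ is smaller than every power of $1/b$, we get $x_0\lesssim\alpha^2\gamma$. Finally, $|w-\omega|^2\le d(w)(\gamma+|w-\omega|)$ implies $|w-\omega|\le d(w)+\sqrt{\gamma d(w)}$. ∎

Apply the lemma to $H$ with $z_j=i\varepsilon$ and $\alpha=\sqrt\tau$. Since $\operatorname{Im}G_{nn}=\operatorname{Im}\Sigma_n/|\eta_n-E-\Sigma_n|^2$, this proves the Breit–Wigner form (7).

We turn to the eigenvectors. Put $\hat C_n=\gamma^2C_n\le1$, so that $\langle\hat C\rangle=\gamma^2$. For any fixed $I'\subset I$ and fixed $q'\ge1$,
$$\sum_{n\in I'}\big(\hat C_n^{q'}-\langle\hat C^{q'}\rangle\big)\prec\sqrt M,\qquad\langle\hat C^{q'}\rangle=\gamma^2\int\hat C^{q'-1}d\mu\gtrsim\gamma^2.\tag{17}$$
The first bound is Bernstein's inequality. The second holds because $\hat C=|\chi-1|^2/4$ and $\chi$ has a bounded density.

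Let $f_n$, $n\in I$, be real locally Lipschitz functions with $f_n(0)=0$ and $|f_n'(Y)|\le(1+Y)^q$. They may depend on $\eta$. For a nonzero vector $v$ on $I$, set $Y_n=m\gamma^2|v_n|^2/\|v\|^2$. Call $v$ *atypical* if
$$|\mathcal D(v)|>t^{1/5}M,\qquad\mathcal D(v)=\sum_{n\in I}\Big(f_n(Y_n)-\big\langle f_n(\hat C_n|g|^2)\big\rangle_g\Big).\tag{18}$$

**Lemma 3.** *For every $D$, uniformly in the choice of the $f_n$,*
$$\big\langle\mathcal N\big(u\,\mathbf 1(\psi|_I\text{ is atypical})\big)\big\rangle_\eta=O(b^{-D}).\tag{19}$$

*Proof.* We first reduce the problem to the block. The Schur complement
$$A=H^0_{II}-E-H_{II^c}(H_{I^cI^c}-E)^{-1}H_{I^cI}$$
is independent of $V$. Let $\lambda_l,v_l$ be the eigenvalues and unit eigenvectors of $X=A+V$. Eigenvectors of $H$ at energy $E$ restrict to null vectors of $X$, and first-order perturbation theory gives $d\lambda_l/dE=-1/(mu)$ at such a zero. Hence, for bounded functions $\Phi$ of the direction of $\psi|_I$,
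$$\Big\langle\sum_k\delta(E-E_k)\,mu_k\,\Phi(\psi_k|_I)\Big\rangle_V=\Big\langle\sum_l\delta(\lambda_l)\,\Phi(v_l)\Big\rangle_V=:\nu(\Phi).\tag{20}$$
To be precise, (20) is a change of variables in the Gaussian integral over $m^{-1}\operatorname{tr}V$, which shifts all $\lambda_l$ equally. It holds at almost every energy, and by continuity at every energy once we average over $H^0$. The same integral shows that $\nu(1)\le m^2/\sqrt t\le b^3$.

Write $X=\lambda vv^*+X'$, with $X'$ acting on $v^\perp$. The Jacobian is proportional to $|\det(X'-\lambda)|^\beta$. With $r=\beta m/2$, the density of $X$ is proportional to $\exp(-\frac r{2t}\operatorname{tr}(X-A)^2)$. Setting $\lambda=0$ and integrating over $X'$ gives
$$\nu(dv)\propto Z(v)\,e^{-\frac rt\left(\|Av\|^2-\frac12(v^*Av)^2\right)}dv\ \propto\ Z(v)\int_{\mathbb R}\nu_s(dv)\,ds.\tag{21}$$
Here $dv$ is the uniform probability on the sphere, and
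$$Z(v)=\big\langle|\det(A+V)_{v^\perp}|^\beta\big\rangle_V,\qquad\nu_s(dv)=e^{-\frac rt\left(s^2+\|(A-s)v\|^2\right)}dv .$$

Next we show that $Z$ can be discarded. For fixed $v$, decompose $X=A+V$ into the corner $X_{vv}$, the column $h$ and the compression $X'$ to $v^\perp$. Given $A$, these are independent, and
$$\det X=X_{vv}\det X'-h^*\operatorname{adj}(X')\,h .$$
Since $X_{vv}$ is Gaussian with standard deviation at least $1/b$, we have $\|\det X'\|_\beta\le2b\|\det X\|_\beta$. The same inequality, applied to $X'$, gives $\|e^*\operatorname{adj}(X')e\|_\beta\le2b\|\det X'\|_\beta$ for every unit vector $e\perp v$. Hence
$$\frac1{2b}\|\det X'\|_\beta\le\|\det X\|_\beta\lesssim b\,(1+\|A\|)^2\,\|\det X'\|_\beta .$$
The middle term does not depend on $v$, so $\max Z/\min Z\lesssim b^4(1+\|A\|)^4$.

Outside an event of probability $O(b^{-D})$, $\|A\|$ is bounded by a power of $b$ depending on $D$. Indeed, the entries of $H^0-E$ have second moments $O(b)$. Also, if $Q$ is the set of sites outside $I$ coupled to $I$, then (15) for $H_{I^cI^c}$, with $p=1$ and $\varepsilon=1/\Lambda$, shows that the $QQ$ block of $(H_{I^cI^c}-E)^{-1}$ has norm above $\Lambda$ with probability $O(b/\Lambda)$. It therefore suffices to show that, w.o.p. in $H^0$, the atypical vectors carry a fraction of $\int\nu_s\,ds$ smaller than every power of $1/b$.

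For this we need two estimates on $A$. Let $z=s+i\sigma$ with $t\gamma/2\le\sigma\le2t\gamma$, and put
$$K=\gamma\operatorname{Im}(A-z)^{-1}=\gamma\sigma\big((A-s)^2+\sigma^2\big)^{-1},\qquad\|K\|\le2/t.$$
We claim that w.o.p., simultaneously for all such $\sigma$,
$$\sum_{n\in I}|K_{nn}-\hat C_n|\,(1+K_{nn})^q\le t^{2/9}M\qquad\text{for all }|s|\le t^{3/4}\gamma,\tag{22}$$
$$|\operatorname{tr}(A-z)^{-1}|\le t^{-1/8}m\gamma\qquad\text{for all }|s|\le b.\tag{23}$$

For (23), use (15) with $Q=I$ and $t\gamma$ in place of $\varepsilon$. It shows that an interval of length $t\gamma$ contains $\prec tM$ eigenvalues of $A$. Cover $[-2b,2b]$ by such intervals and sum the resulting harmonic series. The remaining eigenvalues contribute at most $1$.

For (22), take $G$ from Lemma 2 with $z_j=z\mathbf 1_I(j)+i\varepsilon\mathbf 1_J(j)$. Condition (12) holds with $\alpha=3t^{1/4}$. Hence, w.o.p.,
$$\gamma\operatorname{Im}G_{nn}=\hat C_n\,(1+o(t^{2/9}))\qquad(n\in I).$$
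It remains to remove the absorption $\varepsilon$. With $T=i\varepsilon G_{JJ}$, the resolvent identity gives
$$\Delta:=G_{II}-(A-z)^{-1}=i\varepsilon\,G_{IJ}(1+T)^{-1}G_{JI},\qquad\|\Delta\|\le2/\sigma .$$
The Ward identities give
$$\|T\|_{\rm HS}^2\le U_J,\qquad\|G_{IJ}\|^2_{\rm HS},\ \|G_{JI}\|^2_{\rm HS}\le U_J/(\varepsilon\sigma).$$
At most $4U_J$ singular values of $T$ exceed $1/2$. So $(1+T)^{-1}$ is a matrix of norm at most $2$ plus one of rank at most $4U_J$. Accordingly $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ has trace norm at most $2U_J/\sigma$ and $\Delta_2$ has rank at most $4U_J$.

Projecting $\Delta-\Delta_1$ onto the range of $\Delta_2$ gives $\|\Delta_2\|_{\rm tr}\le10U_J/\sigma$. Thus
$$\gamma\sum_n|\Delta_{nn}|\le24U_J/t\prec t^{q+1}M.$$
This proves (22) for the terms with $K_{nn}\le3$. In the other terms $|K_{nn}-\hat C_n|\le3\gamma|\Delta_{nn}|$ and $1+K_{nn}\le3/t$, so their sum is $\prec tM$. A net of polynomially many points makes the bound uniform in $z$.

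Now fix $H^0$ satisfying (22), (23) and $|\sum_n\hat C_n-m\gamma^2|\le tM$. Let $\phi=K^{1/2}\mathbf g$, where $\mathbf g$ consists of $m$ independent copies of $g$. The direction of $\phi$ has the law
$$\mathbb G_z(dv)=|\det(A-z)|^\beta\,\|(A-z)v\|^{-\beta m}dv .$$
With $R=\|(A-z)v\|^2/t$, we obtain for every $\sigma>0$ the identity
$$\nu_s(dv)=\Omega(z)\,(Re^{1-R})^r\,\mathbb G_z(dv),\qquad\Omega(z)=\frac{(t/e)^r\,e^{r(\sigma^2-s^2)/t}}{|\det(A-z)|^\beta}.\tag{24}$$
Note that $Re^{1-R}\le1$.

Suppose first that $|s|\le t^{3/4}\gamma$. We check that $\phi$ is typical w.o.p. By (22), the mean of $\sum_nf_n(|\phi_n|^2)$ differs from $\sum_n\langle f_n(\hat C_n|g|^2)\rangle$ by $O(t^{2/9}M)$. Its squared gradient in $\mathbf g$ is at most
$$4\|K\|\sum_n|\phi_n|^2(1+|\phi_n|^2)^{2q}\prec t^{-2q-1}M,$$
so its fluctuation is $\prec tM$ by [14].

The particular choices $f_n(Y)=Y$ and $f_n(Y)=Y(1+Y)^q/(q+1)$ show that
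$$\frac{\|\phi\|^2}{m\gamma^2}-1\prec t^{2/9},\qquad\sum_n|\phi_n|^2(1+|\phi_n|^2)^q\prec M.$$
So w.o.p., replacing $|\phi_n|^2$ by $Y_n$ changes $\sum_nf_n$ by $o(t^{1/5}M)$. Hence $\mathbb G_z(\text{atypical})$ is smaller than every power of $1/b$.

To pass from $\mathbb G_z$ to $\nu_s$ we choose $\sigma$. At $v=\phi/\|\phi\|$,
$$R=\frac{\gamma\sigma\|\mathbf g\|^2}{t\|\phi\|^2}=\frac{\|\mathbf g\|^2}{t\,\mathbf g^*((A-s)^2+\sigma^2)^{-1}\mathbf g}.$$
By the first expression, w.o.p. $R$ moves from $\frac12+o(1)$ to $2+o(1)$ as $\sigma$ crosses its range. By the second, $0\le\partial\log R/\partial\log\sigma\le2$. Thus $|\log R|\le1/m$ on a set of $\log\sigma$ of length at least $1/m$. By Fubini's theorem, some $\sigma=\sigma(s)$ satisfies
$$\int(Re^{1-R})^r\,d\mathbb G_z\gtrsim1/m.\tag{25}$$
For this $\sigma$, (24) gives $\nu_s(\text{atypical})/\nu_s(1)\lesssim m\,\mathbb G_z(\text{atypical})$, as required.

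Finally, let $|s|>t^{3/4}\gamma$. Take any $|s_0|\le t\gamma$ and put $\sigma=\sigma(s_0)$. On the segment from $s_0+i\sigma$ to $s+i\sigma$ we have $|\operatorname{tr}(A-z)^{-1}|=o(m|s|/t)$. This follows from (23) if $|s|\le b$, and from the trivial bound $m/\sigma$ otherwise. Integrating the logarithmic derivative of the determinant in (24), and using (25), we find
$$\frac{\nu_s(1)}{\nu_{s_0}(1)}\lesssim m\,\frac{\Omega(s+i\sigma)}{\Omega(s_0+i\sigma)}\le m\,e^{-rs^2/(2t)}.$$
Here $rs^2/t\gtrsim\sqrt t\,M\ge\sqrt M$. Integrating over $s$ and averaging over $s_0$ shows that these $s$ carry a negligible fraction of $\int\nu_s(1)\,ds$. ∎

The rest of the theorem follows by choosing the $f_n$. By Markov's inequality, the bound (19) also holds w.o.p. for fixed $\eta$. Recall that $Y_n=\gamma^2|\psi(n)|^2/u$ for an eigenvector.

For the participation ratios take $f_n(Y)=\pm Y^q/q$, with the sign of $P_q(E,n)-C_n^qP_q^{\rm env}$. This sign depends only on $\eta$. The left side of (8) then equals $q\gamma^{-2q}\mathcal N(u^q\mathcal D)$. Typical states contribute at most $q\gamma^{-2q}t^{1/5}M\,\mathcal N(u^q)$, and $\gamma^{-2q}M\lesssim\sum_nC_n^q$ by (17). Atypical states are negligible, because $u^q\le u$ and $|\mathcal D|$ is bounded by a power of $b$. This proves (8).

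For the distribution, choose test functions $\varphi_n$ that nearly attain the distances in (9). Put $f_n^\lambda(Y)=\varphi_n(\lambda Y)/\lambda$, and let $\mathcal D^\lambda$ be the corresponding sum (18). Up to an arbitrarily small error, the left side of (9) is $\gamma^{-2}\mathcal N(u\mathcal D^\lambda)$ with $\lambda=Nu/\gamma^2$.

We have $|\mathcal D^\lambda|\le2m$, and $\mathcal N(1)$ is polynomially bounded. So states with $u<b^{-D'}$ are negligible when $D'$ is large. For the others, round $\lambda$ to a power of $1+1/b$. This changes $\mathcal D^\lambda$ by $O(1)$ and leaves $O(b\log b)$ values of $\lambda$. Applying Lemma 3 to each of them gives (9).

For (10), let $N\le bt^{-1/10}$ and cut the ring into arcs of lengths between $m/3$ and $m/2$. Each pair of adjacent arcs lies in a block, and $I$ contains an arc. In each of these blocks, take $f_n(Y)=Y$ on one arc and $f_n=0$ elsewhere. For a typical state, (17) and (18) show that the mean intensity on the arc is $1+O(t^{1/5})$ times the envelope of the block.

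By (19), we may discard the states that are atypical in a block with envelope at least $1/(6N)$. In any remaining state, start from an arc with mean intensity at least $1/N$ and go around the ring. There are $O(t^{-1/10})$ steps, so every block encountered has envelope at least $1/(6N)$. All the mean intensities, and $u$, therefore agree up to a factor $1+O(t^{1/10})$. Normalization gives (10), and the theorem is proved. ∎

As an example, take Shepelyansky's model at $E=0$. Here $\eta$ is uniform on $[-W_b,W_b]$ and the profile is flat, with $B_0=2/3$. In our units the half-width of $\rho_0$ is $W=\sqrt3\,W_b$, and Pastur's equation becomes
$$\omega=i\gamma,\qquad\gamma=\frac1W\arctan\frac W\gamma .$$
Thus $\rho_0/\gamma\le1/(2\arctan W)$, and (4) holds whenever $\mathrm{const}\le W_b\le b^a$ with $a<1/2$. For $W_b\to\infty$ we find $\gamma\sim\pi/(2W)$ and $\langle C^2\rangle\sim1/(2\gamma^2)\sim6W_b^2/\pi^2$.

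On the rings covered by (10), apply Lemma 3 with $f_n(Y)=Y^2/2$ on each arc. Apart from states of $\mathcal N$-weight $O(b^{-D})$, every eigenvector at this energy then satisfies, for $\beta=1$ and $W_b\to\infty$,
$$\xi_{IPR}=\Big(\sum_n|\psi(n)|^4\Big)^{-1}\sim\frac N{3\langle C^2\rangle}\sim\frac{\pi^2}{18}\,\frac N{W_b^2}.$$
This is the metallic value given in [2], here for individual eigenvectors but only for $b\log^3b\le N\le b^{1+c}$.

To summarize, under (3) and (4) the local effect of the preferential basis follows from two facts. Averaging over a diagonal element is a strict contraction, so the self-energy forgets the distant parts of the sample. On one block, the law of an eigenvector is dominated by a mixture of Gaussian laws up to a polynomial factor, which is too small to disturb a law of large numbers. Neither fact depends on whether the states are localized. The identification $P_q^{\rm env}\simeq P_q^{FM}$ in long samples, and with it the localization length of [2], remains to be proved.

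**References and notes**

[1] D. L. Shepelyansky, Phys. Rev. Lett. **73**, 2607 (1994); Ph. Jacquod and D. L. Shepelyansky, cond-mat/9506123.

[2] K. Frahm and A. Müller-Groeling, *Analytical results for random band matrices with preferential basis*, cond-mat/9507057.

[3] Y. V. Fyodorov and A. D. Mirlin, cond-mat/9507043.

[4] Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. Lett. **67**, 2405 (1991); A. D. Mirlin and Y. V. Fyodorov, J. Phys. A **26**, L551 (1993).

[5] H.-T. Yau and J. Yin, arXiv:2501.01718; L. Erdős and V. Riabov, arXiv:2506.06441; R. Drogin, arXiv:2508.05802.

[6] P. Ghosal and G. Remy, arXiv:2611.15085.

[7] L. Benigni, arXiv:1711.07103.

[8] Y. V. Fyodorov, M. Shcherbina and T. Shcherbina, arXiv:2611.12858; see Proposition 3.1 and Eq. (3.7). Their Kac–Rice approach builds on Y. V. Fyodorov, arXiv:2506.21058.

[9] P. Bourgade, L. Erdős, H.-T. Yau and J. Yin, arXiv:1602.02312; P. Bourgade, H.-T. Yau and J. Yin, arXiv:1807.01559; P. Bourgade, F. Yang, H.-T. Yau and J. Yin, arXiv:1807.01562.

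[10] M. Osman, arXiv:2609.11630.

[11] R. Froese, D. Hasler and W. Spitzer, arXiv:1004.4843; M. Keller, D. Lenz and S. Warzel, arXiv:1108.0057.

[12] F. Wegner, Z. Phys. B **44**, 9 (1981); J.-M. Combes, F. Germinet and A. Klein, J. Stat. Phys. **135**, 201 (2009).

[13] D. L. Burkholder, Ann. Probab. **1**, 19 (1973). For martingale differences $d_j$ with conditional variances $s_j^2$, and $p\ge2$, one has $\|\sum_jd_j\|_p\le k_p\big(\|\sum_js_j^2\|_{p/2}^{1/2}+\|\max_j|d_j|\|_p\big)$, where $k_p$ depends only on $p$.

[14] G. Pisier, in *Probability and Analysis*, Lecture Notes in Mathematics **1206** (Springer, 1986). For a locally Lipschitz function $\Phi$ of a standard Gaussian vector, and $p\ge1$, one has $\|\Phi-\langle\Phi\rangle\|_p\le k_p\||\nabla\Phi|\|_p$, where $k_p$ depends only on $p$.
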